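\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\alg}{\textbf{Con-Cap}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\m}{\bm{m}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ev}{\mathcal{E}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Web Link Selection with Private After-Click Revenue:\\
Truthful Learning under an Attractiveness Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In web link selection with multi-level feedback, an operator shows $L$ of $K$ links in each of $T$ rounds. The aim is to maximize revenue while the total click-through rate stays above a threshold. Existing algorithms observe the revenue that follows a click. This revenue, however, is earned on the pages of advertisers, who can misreport it. We ask whether regret and constraint violation can still be kept near $\sqrt{T}$. The difficulty is that the constraint must itself be learned, and that it lets one advertiser's report decide which other links need exploring. We design a polynomial-time randomized auction, \alg{}, which is exactly truthful in expectation and has $\tilde O(L\sqrt{KT})$ regret and violation. It needs no gap assumption and no slack in the constraint, and it matches the non-strategic bounds of Con-UCB up to logarithmic factors. A second version is truthful for every realization of the clicks, and keeps the $\tilde O(\sqrt{T})$ rate when the constraint has a known slack. Earlier truthful mechanisms for learned constraints need a gap assumption or have regret of order $T^{2/3}$.
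\end{abstract}

\section{Introduction}
\label{sec:intro}

A web link earns money in two steps. A user first clicks it, and may then buy something on the page behind it. Chen et al.~\cite{chen2018} model these steps as two levels of feedback, the click-through rate (CTR) and the after-click revenue, whose product is the compound revenue. Their operator maximizes compound revenue subject to an \emph{attractiveness constraint}: the total CTR of the page must reach a threshold $h$. With probability $1-\delta$, their algorithm Con-UCB keeps both regret and violation within $O(L\sqrt{KT\ln(KT/\delta)})$.

The two levels are seen by different parties. The click happens on the operator's page, but the purchase happens on the advertiser's. Cookie blocking, one of the reasons for studying a context-free model, also hinders the operator from following a user there. This raises our question: \emph{do the guarantees of Con-UCB survive when the second level must be taken from the advertisers' own reports?} An advertiser who is simply believed will exaggerate, so payments are needed. Payments that make honesty optimal exist only if the selection rule is \emph{monotone}, meaning that a higher report never brings fewer expected clicks~\cite{myerson,archer}.

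The constraint makes monotone learning hard for two reasons. First, it turns competitors into complements. Let $L=1$ and $h=\frac12$, and take three links with CTRs $(\frac14,\frac34,\frac12)$ and after-click revenues $(b_1,0,\frac18)$. For $b_1<\frac12$ the optimal policy shows only link 3. For $b_1>\frac12$ it mixes links 1 and 2 equally. Thus a higher report for link 1 calls for more data on link 2, and those data in turn determine the share of link 1. Second, the optimum is unstable when the constraint has no slack. If the best link turns out to fall just short of $h$, links dismissed long ago become relevant again, at a time that depends on the reports. Exploring every link in advance avoids both problems, but costs regret of order $T^{2/3}$.

We estimate a \emph{click curve} for each link, whose value at display probability $p$ uses only samples that can be gathered at probability $p/2$. We then maximize a score built from these curves, with each link capped at the point where its data run out. The scores are designed so that the caps never bind. The algorithm therefore acts exactly as if it also held the data it did not collect, and monotonicity follows.

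This paper makes three contributions. (i)~We formulate link selection with private second-level feedback (Section~\ref{sec:model}) and give the polynomial-time auction \alg{} (Section~\ref{sec:alg}). (ii)~We prove that it is truthful in expectation, and that on every feasible instance it matches both bounds of Con-UCB up to a factor $O(\ln^4T)$ (Theorem~\ref{thm:main}). (iii)~We prove that a second choice of scores gives truthfulness for every click realization, with $\tilde O(\sqrt T)$ regret and violation under a known slack (Theorem~\ref{thm:expost}). The results are theoretical, and the constants are not tuned for practice.

\section{Related work}
\label{sec:related}

Link selection with multi-level feedback was introduced in~\cite{cai2017} and studied with stochastic rewards in~\cite{chen2018}, building on~\cite{agrawal}. In these works all feedback is observed directly. In the click bandit of~\cite{clickbait} the arms are strategic, but they manipulate their CTRs while the after-click reward stays observable.

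Pay-per-click auctions with unknown CTRs and no attractiveness constraint are well studied. Deterministic mechanisms that are truthful for every click realization suffer regret $\Omega(T^{2/3})$~\cite{bss,devanur}. Babaioff et al.~\cite{bks} obtain $\tilde O(\sqrt{KT})$ for one slot by randomizing, and a recent preprint treats adversarial clicks~\cite{adv2026}. The monotonicity proofs in~\cite{bks} use the fact that a higher bid can only crowd other links out, which fails in the example above. Multi-slot auctions are considered in~\cite{sarma,gatti}, where~\cite{gatti} proves $\tilde O(T^{2/3})$ bounds. In all of these works the set of permitted allocations is known in advance.

The closest work is that of Jain et al.~\cite{jain}, who hire workers with private costs subject to an accuracy constraint that depends on unknown qualities. Their general mechanism is truthful for every realization and separates exploration from exploitation. Its guarantee assumes that every set of workers is at distance at least $\Delta$ from the threshold, and scales as $\Delta^{-2}$ for a Lipschitz constraint. Our benchmark is a randomized policy that may lie exactly on the threshold, and we assume no such gap. To our knowledge, no worst-case $\tilde O(\sqrt T)$ guarantee was known for a truthful mechanism with a learned constraint.

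We borrow several tools. The payment rule is a simplified form of the resampling in~\cite{bks}, which also reserves each round for learning about one link. Maximizing over a fixed set of lotteries is the standard route to truthfulness in expectation~\cite{dobzinski}. Repairing a nearly truthful mechanism with a strictly truthful one appears in~\cite{nissim}. Steep penalties replace a slack assumption in~\cite{sinha}. The new parts are the click curves and the proof that the caps never bind (Lemma~\ref{lem:caps}).

\section{Model}
\label{sec:model}

We keep the notation of~\cite{chen2018}. There are $K$ links and $T\ge4$ rounds. In round $t$ the operator shows a set $\I_t$ of $L<K$ links. Link $i$ has a first-level reward $a_i^t\in[0,1]$ and an independent second-level reward $b_i^t\in[0,1]$, with means $a_i$ and $b_i$. The reward vectors are i.i.d.\ over rounds, and may be correlated across links. Let $g_i=a_ib_i$ and
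\[
\X=\{\x\in[0,1]^K:\bm 1^\intercal\x=L\}.
\]
Given $\x\in\X$, dependent rounding~\cite{gandhi} draws a set of $L$ links that contains each $i$ with probability $x_i$.

An instance is \emph{feasible} if $\x^\intercal\bm a\ge h$ for some $\x\in\X$, where $0<h<L$. It has \emph{slack} $\sigma>0$ if $\x^\intercal\bm a\ge h+\sigma$ for some $\x\in\X$. For a feasible instance, let $\x^*$ maximize $\x^\intercal\bm g$ over $\x\in\X$ with $\x^\intercal\bm a\ge h$. Regret and violation are
\[
\mathrm{Reg}(T)=T{\x^*}^\intercal\bm g-\sum_{t=1}^T\sum_{i\in\I_t}a_i^tb_i^t,
\qquad
\mathrm{Vio}(T)=\Big[hT-\sum_{t=1}^T\sum_{i\in\I_t}a_i^t\Big]_+ .
\]

The change is in who knows what. The operator observes $a_i^t$ for $i\in\I_t$, and never observes $b_i^t$. Each link has its own advertiser, who knows $b_i$ and reports some $r_i\in[0,1]$ before the first round. At the end, advertiser $i$ has received $C_i=\sum_{t:i\in\I_t}a_i^t$ clicks, and has utility $b_iC_i$ minus a payment.

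A mechanism is \emph{truthful in expectation} if $r_i=b_i$ maximizes expected utility, for all reports of the others and every reward distribution, feasible or not. It is \emph{ex-post truthful} if the same holds for every fixed table $(a_i^t)\in[0,1]^{K\times T}$, with the expectation taken only over the mechanism's coins. It is \emph{individually rational} if an honest advertiser's utility is nonnegative in every realization.

\section{Algorithm}
\label{sec:alg}

We first describe the parts of \alg{}, and then assemble them in Algorithm~\ref{alg:main}. The reports are turned into \emph{bids} $v_i\in[0,1]$ at the start, and the selection of links depends on the reports only through the bids.

\paragraph{Schedule.} Fix $\delta\in(0,1)$ and a rate $\eta\in(0,1]$, chosen below. Set
\[
d=\lceil\log_2T\rceil,\qquad M=2KT,\qquad \gamma=128\ln\frac{8KT^3}{\delta},\qquad \epsilon_k=(1+\eta)^{1-k}.
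\]
Rounds $1,\dots,T-1$ are divided into epochs. Epoch $k$ has one \emph{block} $(j,y)$ for each link $j$ and each \emph{level} $y\in\{2^{-1},\dots,2^{-d}\}$, in a fixed order. Each block lasts $n_k=\lceil\gamma/\epsilon_{k+1}^2\rceil$ rounds. Let $J$ be the epoch containing round $T-1$. A completed epoch has $n_k\le T$, so
\begin{equation}\label{eq:eps}
\epsilon_k\ge4/T\quad\text{for all }k\le J,\qquad\text{and}\qquad J=O(\eta^{-1}\ln T).
\end{equation}
Selection vectors come from the finite sets
\[
\Y_n=\{\x\in\X: M\x\in\mathbb Z^K,\ \x\text{ has at most }2Ln\text{ nonzero entries}\},\qquad 1\le n\le J.
\]
All of these vectors have at most $s=2LJ$ nonzero entries.

\paragraph{Samples.} A single vector $\x$ is used throughout a block $(j,y)$. If $x_j\ge y$, the block is \emph{observed}. In each of its rounds we set $Z_t=0$ if $j\notin\I_t$, and otherwise draw $Z_t$ from $\mathrm{Bernoulli}(y/x_j)$. The \emph{statistic} of the block is
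\[
c_{j,y}^k=\frac1{n_k}\sum_{t\text{ in the block}}a_j^tZ_t .
\]
If $x_j<y$, the block is \emph{hidden}. For the analysis we still define its statistic, using independent $Z_t\sim\mathrm{Bernoulli}(y)$. The algorithm has no access to it.

\paragraph{Click curves.} The curve $A_i^k(p)$ estimates $a_ip$ for $p\in[0,1]$. Start with $A_i^1\equiv0$. After epoch $k<J$, let $\ell_{i,y}$ be the projection of $(c^k_{i,y}-\epsilon_{k+1}/16)/y$ onto $[0,1]$, and define
\begin{align*}
\tilde A_i^{k+1}(p)&=p\max_{y\le p/2}\ell_{i,y},\\
A_i^{k+1}(p)&=\Big\lfloor\operatorname{median}\big\{\tilde A_i^{k+1}(p),\ 2A_i^k(p/2)-2\epsilon_k,\ 2A_i^k(p/2)+2\epsilon_k\big\}\Big\rfloor_M .
\end{align*}
Here an empty maximum is $0$, and $\lfloor\cdot\rfloor_M$ rounds down to a multiple of $1/M$. We measure how far a curve is from linear by
\[
D_i^k(p)=\min_{\alpha\in[0,1]}\ \sup_{0\le q\le p}|A_i^k(q)-\alpha q| .
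\]
The estimated revenue, shortfall and nonlinearity of a vector $\x$ are
\[
G_k(\x)=\sum_iv_iA_i^k(x_i),\qquad
V_k(\x)=\Big[h-\sum_iA_i^k(x_i)\Big]_+,\qquad
D_k(\x)=\sum_iD_i^k(x_i).
\]

\paragraph{Scores.} Each epoch has a lower score $F_k^-$ and an upper score $F_k^+\ge F_k^-$. We use two choices. The \emph{power scores} take $\eta=1/(30d)$, $\Gamma_k=2s\epsilon_k/\eta$ and
\begin{equation}\label{eq:power}
P_k=\Gamma_k\Big(1+\frac{V_k}{\Gamma_k}\Big)^d,\qquad F_k^+=G_k-P_k,\qquad F_k^-=G_k-4P_k .
\end{equation}
The \emph{linear scores} with parameter $\Lambda\ge0$ take $\eta=1$, $\beta_k=4(J-k+1)$ and
\begin{equation}\label{eq:linear}
W_k=\frac{G_k-\Lambda V_k}{1+\Lambda},\qquad F_k^\pm=W_k\pm\beta_k(D_k+3s\epsilon_k).
\end{equation}
The steep penalty in \eqref{eq:power} removes the need for slack. The term $D_k$ in \eqref{eq:linear} widens exploration when the clicks do not look stationary.

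\begin{algorithm}[t]
\caption{\alg{} (all ties are broken lexicographically)}
\label{alg:main}
\begin{algorithmic}[1]
\Require $K,L,h,T,\delta$, a choice of scores, and reports $r_1,\dots,r_K$.
\State Set $\mu=\delta/(4K)$. Independently for each $i$, with probability $\mu$ \emph{resample} $\tilde r_i$ uniformly from $[0,1]$, and otherwise set $\tilde r_i=r_i$.
\State Set the bids $v_i=\lfloor T\tilde r_i\rfloor/T$ and the caps $\bm u^1=\bm 1$.
\For{$k=1,\dots,J$, stopping after round $T-1$,}
\State $\bar\x^k=\argmax\{F_k^-(\x):\x\in\Y_1,\ \x\le\bm u^k\}$.\label{line:anchor}
\State $\N_k=\{\x\in\Y_{J-k+1}:\x\le\bm u^k,\ F_k^+(\x)\ge F_k^-(\bar\x^k)\}$.\label{line:near}
\For{each block $(j,y)$}
\State Let $\x$ maximize $F_k^+$ over $\{\x\in\N_k:x_j\ge y\}$. If this set is empty, let $\x=\bar\x^k$.
\State In each round of the block, set $\x_t=\x$ and draw $\I_t$ by dependent rounding.
\EndFor
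\State $u_j^{k+1}=\min\{1,\,2\max_{\x\in\N_k}x_j\}$ for every $j$.
\EndFor
\State In round $T$, pick a uniformly random link $i$. With probability $v_i$ show a fixed set containing $i$, and otherwise show a fixed set omitting $i$.\label{line:last}
\State If $i$ was not resampled, charge $r_iC_i$. If it was, charge nothing, and pay it a rebate $\frac{1-\mu}{\mu}C_i$ when $\tilde r_i\le r_i$.
\end{algorithmic}
\end{algorithm}

\paragraph{Implementation.} The algorithm never needs a hidden statistic. In epoch $k+1$ it uses $A_j^{k+1}$ only on $[0,u_j^{k+1}]$. This part of the curve depends on $A_j^k$ over $[0,u_j^{k+1}/2]$ and on the blocks $(j,y)$ with $y\le u_j^{k+1}/2$. Since $u_j^{k+1}/2\le\max_{\x\in\N_k}x_j\le u_j^k$, those blocks were observed, and that part of $A_j^k$ is known by induction. Line~\ref{line:anchor} is always feasible, because $\bar\x^k\in\N_k$ implies $\bar\x^k\le\bm u^{k+1}$.

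Each curve is a step function with at most $M$ jumps (Lemma~\ref{lem:curves}). Each score is a sum of functions of single coordinates plus a function of $\sum_iA_i^k(x_i)$. It can therefore be maximized exactly by dynamic programming over the links. The state consists of the number of nonzero entries and the partial sums of $x_i$ and of $A_i^k(x_i)$, which are multiples of $1/M$ in $[0,L]$. To compute $u_j^{k+1}$, we repeat this for each value of $x_j$. In total, \alg{} uses $\mathrm{poly}(K,T)$ arithmetic operations.

\section{Theoretical Analysis}
\label{sec:analysis}

We first collect properties of the samples, curves and scores. We then show that the caps never bind, and derive the two theorems. Throughout, write
\[
G(\x)=\sum_iv_ia_ix_i,\qquad V(\x)=[h-\x^\intercal\bm a]_+,\qquad G^*=\max\{G(\x):\x\in\X,\ V(\x)=0\}.
\]

\begin{lemma}[Azuma--Hoeffding inequality~\cite{hoeffding,azuma}]\label{lem:azuma}
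Let $X_1,\dots,X_n$ be martingale differences, each lying in an interval of length $c$ determined by the past. Then $\Pr(\sum_tX_t\ge\theta)\le e^{-2\theta^2/(nc^2)}$ for every $\theta>0$.
\end{lemma}

Let $\Ev$ be the event that $|c_{j,y}^k-a_jy|\le\epsilon_{k+1}/16$ for every block, observed or hidden, of every epoch $k<J$. Its definition does not involve the bids.

\begin{lemma}\label{lem:law}
For every fixed table, the joint law of all the statistics does not depend on the bids. For i.i.d.\ rewards, $\Pr(\Ev^c)\le\delta/(4KT^2)$.
\end{lemma}
\begin{proof}
Fix the table, the bids and all earlier coins. In an observed block of level $y$, we have $\Pr(Z_t=1)=x_j\cdot y/x_j=y$, and the same holds in a hidden block. The schedule is fixed, so the $Z_t$ are independent Bernoulli variables whose law depends on neither the bids nor the table. For i.i.d.\ rewards, the terms $a_j^tZ_t$ of a block are thus i.i.d.\ with mean $a_jy$. By Lemma~\ref{lem:azuma}, a block fails with probability at most $2e^{-\gamma/128}=\delta/(4KT^3)$. There are at most $T$ completed blocks.
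\end{proof}

For $t<T$, the vector $\x_t$ is a deterministic function of the bids and the statistics. By Lemma~\ref{lem:law}, we may compare its expectations under two bid vectors by giving both the same statistics.

\begin{lemma}\label{lem:curves}
For all values of the statistics, $A_i^k$ and $D_i^k$ are nondecreasing, $0\le A_i^k(p)\le p$, $D_i^k(0)=0$, and for $k<J$,
\begin{equation}\label{eq:step}
|A_i^{k+1}(p)-2A_i^k(p/2)|\le3\epsilon_k,\qquad D_i^{k+1}(p)\le2D_i^k(p/2)+3\epsilon_k .
\end{equation}
On $\Ev$, we also have $0\le a_ip-A_i^k(p)\le\epsilon_k$ for all $i$, $p$ and $k\le J$.
\end{lemma}
\begin{proof}
We use induction on $k$. A median of nondecreasing functions is nondecreasing. The median in the definition lies between $\tilde A_i^{k+1}(p)$ and $2A_i^k(p/2)$, both of which are in $[0,p]$. It is within $2\epsilon_k$ of the latter, and rounding moves it by at most $1/M\le\epsilon_k$. This proves the claims on $A$. The function $D_i^k$ is nondecreasing by definition, and vanishes at $0$. For the second bound in \eqref{eq:step}, use the slope $\alpha$ that attains $D_i^k(p/2)$.

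The last claim holds for $k=1$ because $\epsilon_1=1$. On $\Ev$ we have $a_i-\epsilon_{k+1}/(8y)\le\ell_{i,y}\le a_i$. If some level is at most $p/2$, the largest such level exceeds $p/4$. Otherwise $p<2/T\le\epsilon_{k+1}/2$ by \eqref{eq:eps}. In both cases,
\[
0\le a_ip-\tilde A_i^{k+1}(p)\le\epsilon_{k+1}/2 .
\]
By induction, $0\le a_ip-2A_i^k(p/2)\le2\epsilon_k$. Hence the median equals $\tilde A_i^{k+1}(p)$, and rounding loses at most $1/M\le\epsilon_{k+1}/2$.
\end{proof}

\begin{lemma}\label{lem:grid}
(a) On a feasible instance, some $\w\in\Y_1$ is within $\ell_1$ distance $1/T$ of a feasible vector attaining $G^*$.
(b) For $\x\in\Y_1$ and $\x'\in\Y_n$ with $n<J$, there is $\z\in\Y_{n+1}$ with $\z\ge\x'/2$ and $\|\z-(\x+\x')/2\|_1\le1/T$.
\end{lemma}
\begin{proof}
(a) An optimal vertex of the linear program has either no fractional entry or two that sum to one. It has at most $L+1$ nonzero entries. Round the fractional ones to the grid in opposite directions.

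(b) Round $\x/2$ and $\x'/2$ up to grid vectors $\bm q$ and $\bm q'$. Their entries are at most $\frac12$, as $M$ is even. Also $\bm1^\intercal\bm q'\le L/2+K/(2M)\le L\le\bm1^\intercal(\bm q+\bm q')$. So some grid vector $\z$ with $\bm q'\le\z\le\bm q+\bm q'$ has sum $L$, and it belongs to $\Y_{n+1}$. The entries of $\z-(\x+\x')/2$ are at most $1/M$ and sum to zero. Its $\ell_1$ norm is therefore at most $2K/M=1/T$.
\end{proof}

The next lemma says that estimation, rounding and a change of epoch disturb the power scores only by a small fraction of the penalty, however large the penalty is.

\begin{lemma}\label{lem:power}
Use the power scores and assume $\Ev$. Fix $k$, and let $P=\Gamma_k(1+V/\Gamma_k)^d$. If $l\in\{k,k+1\}$, $l\le J$, $\w\in\Y_J$, $\m\in\X$ and $\|\w-\m\|_1\le1/T$, then
\[
|F_l^+(\w)-G(\m)+P(\m)|\le0.1P(\m),\qquad |F_l^-(\w)-G(\m)+4P(\m)|\le0.4P(\m).
\]
\end{lemma}
\begin{proof}
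By Lemma~\ref{lem:curves}, both $|G_l(\w)-G(\m)|$ and $|V_l(\w)-V(\m)|$ are at most $s\epsilon_k+1/T\le\eta\Gamma_k$. Also $1\le\Gamma_k/\Gamma_l\le1+\eta$. So the ratio $\rho=(\Gamma_l+V_l(\w))/(\Gamma_k+V(\m))$ lies in $[1-2\eta,1+\eta]$, and
\[
\frac{P_l(\w)}{P(\m)}=\Big(\frac{\Gamma_k}{\Gamma_l}\Big)^{d-1}\rho^d\in\big[1-\tfrac1{15},\,e^{1/15}\big]\subset[0.93,1.07].
\]
Finally, the error in $G$ is at most $\eta\Gamma_k\le P(\m)/60$.
\end{proof}

Define $\bar\x^k_\circ$ and $\N_k^\circ$ as in lines~\ref{line:anchor} and~\ref{line:near}, but without the condition $\x\le\bm u^k$. These definitions involve the hidden statistics. Our main lemma shows that the algorithm computes them nevertheless.

\begin{lemma}\label{lem:caps}
We have $\bar\x^k=\bar\x^k_\circ$ and $\N_k=\N_k^\circ$ for all bids and all $k\le J$. With the power scores this holds on $\Ev$. With the linear scores it holds for all values of the statistics.
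\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:caps}.
\end{proof}

\begin{lemma}\label{lem:mono}
Fix statistics for which Lemma~\ref{lem:caps} applies, and fix all bids except $v_i$. Then for every $t<T$, the entry $x_{t,i}$ is nondecreasing in $v_i$.
\end{lemma}
\begin{proof}
Consider block $(j,y)$ of epoch $k$. By Lemma~\ref{lem:caps}, it uses the best option from the following list: each $\x\in\Y_{J-k+1}$ with $x_j\ge y$, scored by $F_k^+$, and then each $\x\in\Y_1$, scored by $F_k^-$. Each part is in lexicographic order, and ties go to the earlier option. The list does not depend on the bids. Every score equals $\kappa v_iA_i^k(x_i)$ plus a term free of $v_i$, with a common $\kappa>0$.

Suppose that bids $v_i<v_i'$ select different options, with vectors $\x$ and $\x'$. Add the two optimality inequalities. One of them is strict because of the tie rule, so $(v_i'-v_i)(A_i^k(x_i')-A_i^k(x_i))>0$. Since $A_i^k$ is nondecreasing, $x_i'>x_i$.
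\end{proof}

The next lemma adapts the payment argument of~\cite{bks}.

\begin{lemma}\label{lem:pay}
\alg{} is individually rational. If $\Ex[C_i]$ is nondecreasing in $v_i$ for all values of the other bids, then $r_i=b_i$ maximizes the expected utility of $i$, and its expected payment is nonnegative. This holds for a fixed table as well as for a random one.
\end{lemma}
\begin{proof}
An honest advertiser never pays more than $b_iC_i$. Let $f(q)$ be the expected number of clicks when $\tilde r_i=q$, averaged over the resampling of the others. This function is nondecreasing and does not depend on $r_i$. The expected payment is $(1-\mu)\big(r_if(r_i)-\int_0^{r_i}f\big)\ge0$, and the expected utility is
\[
(1-\mu)\Big[(b_i-r_i)f(r_i)+\int_0^{r_i}f\Big]+\mu b_i\int_0^1f .
\]
Reporting $b_i$ instead of $r_i$ adds $(1-\mu)\int_{r_i}^{b_i}(f(q)-f(r_i))\,dq\ge0$.
\end{proof}

\begin{lemma}\label{lem:sum}
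Let $B_1,B_2\ge L$. Suppose that on $\Ev$, for all bids and $k\le J$, every $\x\in\N_k$ satisfies $G^*-G(\x)\le B_1\epsilon_k$ and $V(\x)\le B_2\epsilon_k$. Then under honest reports, with probability at least $1-\delta$,
\[
\mathrm{Reg}(T)=O\big(B_1\sqrt{Kd\gamma T/\eta}\big),\qquad \mathrm{Vio}(T)=O\big(B_2\sqrt{Kd\gamma T/\eta}\big).
\]
\end{lemma}
\begin{proof}
Epoch $l$ has at most $8Kd\gamma/\epsilon_l^2$ rounds. Summing this geometric series shows that a round $t$ in epoch $k(t)$ satisfies $t\le16Kd\gamma/(\eta\epsilon_{k(t)}^2)$. Hence
\[
\sum_{t<T}\epsilon_{k(t)}\le8\sqrt{Kd\gamma T/\eta}.
\]
With probability at least $1-\delta/2$, the event $\Ev$ holds and no report is resampled. Then $b_i-1/T\le v_i\le b_i$, so ${\x^*}^\intercal\bm g-\x_t^\intercal\bm g\le G^*-G(\x_t)+L/T$. Since $\x_t\in\N_{k(t)}$, the sums of ${\x^*}^\intercal\bm g-\x_t^\intercal\bm g$ and of $V(\x_t)$ over $t<T$ obey the stated bounds. By Lemma~\ref{lem:azuma}, the realized revenue falls below $\sum_{t<T}\x_t^\intercal\bm g$ by more than $L\sqrt{T\ln(4/\delta)}$ with probability at most $\delta/4$. The same holds for the clicks. Round $T$ adds at most $L$.
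\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
With the power scores, \alg{} is truthful in expectation and individually rational. On every feasible instance, under honest reports and with probability at least $1-\delta$,
\[
\max\{\mathrm{Reg}(T),\mathrm{Vio}(T)\}=O\Big(L\sqrt{KT\ln\tfrac{KT}{\delta}}\;\ln^4T\Big).
\]
\end{theorem}
\begin{proof}
Compare two bids $v_i<v_i'$, which differ by at least $1/T$. By Lemmas~\ref{lem:law} and~\ref{lem:mono}, raising the bid lowers the expected number of displays of $i$ before round $T$ by at most $T\Pr(\Ev^c)\le1/(4KT)$. In line~\ref{line:last}, it raises the display probability by $(v_i'-v_i)/K\ge1/(KT)$. Since $\Ex[C_i]$ is $a_i$ times the expected number of displays, it is nondecreasing in $v_i$. Lemma~\ref{lem:pay} gives the incentive properties.

Now assume feasibility and $\Ev$. Let $\x\in\N_k=\N_k^\circ$, and take $\w$ from Lemma~\ref{lem:grid}(a). A feasible vector has $P=\Gamma_k$, so Lemma~\ref{lem:power} gives
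\[
G(\x)-0.9P(\x)\ge F_k^+(\x)\ge F_k^-(\w)\ge G^*-4.4\Gamma_k .
\]
Thus $G^*-G(\x)\le4.4\Gamma_k$ and $0.9P(\x)\le L+4.4\Gamma_k$. By \eqref{eq:eps} we have $L/\Gamma_k\le T/16$, and therefore
\[
(1+V(\x)/\Gamma_k)^d\le T+5\le T^2\le4^d .
\]
So $V(\x)\le3\Gamma_k$. Apply Lemma~\ref{lem:sum} with $B_1=B_2=9s/\eta=O(L\ln^3T)$, and note that $d/\eta=O(\ln^2T)$.
\end{proof}

\begin{theorem}\label{thm:expost}
With the linear scores and any $\Lambda\ge0$, \alg{} is ex-post truthful and individually rational. If the instance has slack $\sigma$ and $\Lambda=2L/\sigma$, then under honest reports and with probability at least $1-\delta$,
\[
\mathrm{Reg}(T)=O\Big(\frac{L^2}{\sigma}\sqrt{KT\ln\tfrac{KT}{\delta}}\;\ln^{5/2}T\Big),\qquad
\mathrm{Vio}(T)=O\Big(L\sqrt{KT\ln\tfrac{KT}{\delta}}\;\ln^{5/2}T\Big).
\]
\end{theorem}
\begin{proof}
For a fixed table, round $t<T$ contributes $a_i^t\,\Ex[x_{t,i}]$ to $\Ex[C_i]$. This is nondecreasing in $v_i$ by Lemmas~\ref{lem:law} and~\ref{lem:mono}, and so is the contribution of round $T$. Lemma~\ref{lem:pay} gives the incentive properties.

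Now assume i.i.d.\ rewards and $\Ev$, and put $W=(G-\Lambda V)/(1+\Lambda)$. On $\Y_J$, Lemma~\ref{lem:curves} gives $|W_k-W|\le s\epsilon_k$ and $D_k\le s\epsilon_k$. Hence $|F_k^\pm-W|\le5\beta_ks\epsilon_k$. Comparing $\x\in\N_k=\N_k^\circ$ with the vector of Lemma~\ref{lem:grid}(a), we get
\begin{equation}\label{eq:lagr}
G(\x)-\Lambda V(\x)\ge G^*-11(1+\Lambda)\beta_ks\epsilon_k .
\end{equation}
Mix $\x$ with a vector of slack $\sigma$, giving the latter weight $V(\x)/(V(\x)+\sigma)$. The mixture is feasible, so
\[
G(\x)\le G^*+LV(\x)/\sigma=G^*+\Lambda V(\x)/2 .
\]
Since $\Lambda\ge2$, this and \eqref{eq:lagr} give $V(\x)\le33\beta_ks\epsilon_k$. Apply Lemma~\ref{lem:sum} with $B_1=11(1+\Lambda)\beta_1s$ and $B_2=33\beta_1s$, where $\beta_1s=O(L\ln^2T)$.
\end{proof}

The dependence on $K$ and $T$ cannot be improved beyond logarithmic factors. Take $L=1$, $h=\frac14$, all $b_i=1$ and CTRs near $\frac12$. The problem is then an ordinary bandit, whose minimax regret is $\Omega(\sqrt{KT})$ for $T\ge K$~\cite{auer}.

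\section{Conclusion}
\label{sec:conclusion}

We have shown that the operator need not observe the second level of feedback at all. It can be elicited truthfully, at the cost of logarithmic factors in the bounds of Con-UCB, even when the attractiveness constraint has no slack. With a known slack, the $\tilde O(\sqrt T)$ rate is also compatible with truthfulness for every click realization.

We have not settled whether ex-post truthfulness allows this rate without slack. Nor do we know whether the factor $L$ can be reduced to the $\sqrt L$ of unconstrained, non-strategic semi-bandits~\cite{kveton}. Finally, our payments involve rare but large rebates, as is typical of mechanisms that run their selection rule only once~\cite{wilkens}.

\appendix
\section{Proof of Lemma~\ref{lem:caps}}
\label{app:caps}

\begin{proof}
We use induction on $k$. The case $k=1$ holds because $\bm u^1=\bm1$. Assume the claim for some $k<J$. The idea is that a point halfway to any candidate of the next epoch is already a candidate in this one.

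Let $\x=\bar\x^k_\circ$, and take any $\x'\in\N_{k+1}^\circ$. Since $\x\in\Y_1$,
\begin{equation}\label{eq:given}
F_{k+1}^+(\x')\ge F_{k+1}^-(\x).
\end{equation}
Let $\m=(\x+\x')/2$. Lemma~\ref{lem:grid}(b) gives $\z\in\Y_{J-k+1}$ with $\z\ge\x'/2$ and $\|\z-\m\|_1\le1/T$. We will show that
\begin{equation}\label{eq:goal}
F_k^+(\z)\ge F_k^-(\x).
\end{equation}
This suffices. It gives $\z\in\N_k^\circ=\N_k$, so $x_j'\le\min\{1,2z_j\}\le u_j^{k+1}$ for all $j$. Thus every vector in $\N_{k+1}^\circ$ obeys the new caps. In particular $\bar\x^{k+1}_\circ$ does, because $F_{k+1}^+\ge F_{k+1}^-$ places it in that set. Hence $\bar\x^{k+1}=\bar\x^{k+1}_\circ$, and then $\N_{k+1}=\N_{k+1}^\circ$.

\emph{Power scores.} Assume $\Ev$, and let $P$ be as in Lemma~\ref{lem:power}. That lemma turns \eqref{eq:given} into
\[
G(\x')-G(\x)\ge0.9P(\x')-4.4P(\x).
\]
Since $d\ge2$, the function $\sqrt P$ is convex. Therefore
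\[
P(\m)\le\tfrac14\Big(\sqrt{P(\x')}+\sqrt{P(\x)}\Big)^2\le\tfrac13P(\x')+P(\x).
\]
Using Lemma~\ref{lem:power} again, together with the linearity of $G$,
\begin{align*}
F_k^+(\z)-F_k^-(\x)&\ge\tfrac12\big(G(\x')-G(\x)\big)-1.1P(\m)+3.6P(\x)\\
&\ge\big(0.45-\tfrac{1.1}{3}\big)P(\x')+0.3P(\x)>0 .
\end{align*}
This proves \eqref{eq:goal}. The argument does not use feasibility of the instance.

\emph{Linear scores.} The statistics are now arbitrary, so there are no true CTRs to compare with. We fit slopes to the curves instead. For each $i$, let $\alpha_i\in[0,1]$ attain $\Delta_i=D_i^k(\max\{x_i,z_i\})$. Put $S=D_k(\x)+D_k(\z)$, so that $\sum_i\Delta_i\le S$. The function
\[
\phi(\bm c)=\frac{\bm v^\intercal\bm c-\Lambda[h-\bm1^\intercal\bm c]_+}{1+\Lambda}
\]
is concave and $1$-Lipschitz in $\ell_1$, and so is $U(\w)=\phi(\alpha_1w_1,\dots,\alpha_Kw_K)$. Since $W_k(\w)$ is $\phi$ applied to $(A_i^k(w_i))_i$,
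\begin{equation}\label{eq:now}
|W_k(\w)-U(\w)|\le S\qquad\text{for }\w\in\{\x,\z\}.
\end{equation}
For $\w\in\{\x,\x'\}$ we have $w_i/2\le\max\{x_i,z_i\}$. So \eqref{eq:step} gives $|A_i^{k+1}(w_i)-\alpha_iw_i|\le2\Delta_i+3\epsilon_k$, and the left side is zero when $w_i=0$. Thus
\begin{equation}\label{eq:next}
|W_{k+1}(\w)-U(\w)|\le2S+3s\epsilon_k\qquad\text{for }\w\in\{\x,\x'\}.
\end{equation}
Concavity gives $U(\z)\ge\frac12(U(\x)+U(\x'))-1/T$. Combining this with \eqref{eq:now}, \eqref{eq:next} and $1/T\le s\epsilon_k$,
\begin{equation}\label{eq:half}
W_k(\z)-W_k(\x)\ge\tfrac12\big(W_{k+1}(\x')-W_{k+1}(\x)\big)-4S-4s\epsilon_k .
\end{equation}
Next, sum the second bound of \eqref{eq:step} over the nonzero entries of $\x$ and $\x'$. As $\x/2\le\x$ and $\x'/2\le\z$, we obtain $D_{k+1}(\x)+D_{k+1}(\x')\le2S+6s\epsilon_k$. So \eqref{eq:given} implies
\[
W_{k+1}(\x')-W_{k+1}(\x)\ge-\beta_{k+1}(2S+12s\epsilon_k).
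\]
Substituting into \eqref{eq:half} and using $\beta_k=\beta_{k+1}+4$, we find
\[
W_k(\z)-W_k(\x)\ge-\beta_k(S+6s\epsilon_k).
\]
By \eqref{eq:linear}, this is exactly \eqref{eq:goal}.
\end{proof}

\end{document}
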